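# Greedy Inverse Scale Space Flows: Exactness versus Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy inverse scale space (GISS) method of Moeller and Zhang ends with a sign test which, when passed, certifies an ℓ¹ minimizer. We ask for which matrices the test is passed for all data, and call them exact. A matrix turns out to be exact if and only if the first greedy selection is always consistent with ℓ¹ minimization. Our main result is that an exact $m\times n$ matrix with normalized columns and $m<n$ can have restricted isometry constant $\delta_s\le\delta<1$ only for $s\le C_\delta\frac{n}{n-m}\log^2n$. For $n\le2m$ this is sharp up to the logarithmic factor. Moreover, every matrix with normalized columns and $\delta_s\le\delta$ for some $s\ge C_\delta\frac n{n-m}\log^4n$ admits a vector with at most $C_\delta\sqrt{mn/(n-m)}$ nonzero entries which ℓ¹ minimization recovers, but for which the first greedy selection lies outside the support.

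## 1. Introduction

Sparse solutions of an underdetermined system with a matrix $A\in\mathbb R^{m\times n}$ are commonly computed either by solving

$$\min_u\|u\|_1\qquad\text{such that }Au=f,\tag{1.1}$$

or by a greedy method such as orthogonal matching pursuit (OMP). The GISS method [15] lies between the two. It arises from the adaptive inverse scale space (aISS) method [4], which solves (1.1), by dropping the sign constraints in the least squares steps. As in OMP, a selected index is then never removed. Unlike OMP, the method keeps a dual variable, and if the final signs of the primal and the dual variable agree, the result solves (1.1).

In [15] this test is applied after each run. If the sensing matrix can be designed, it is natural to look for one on which the test never fails. We call such a matrix *exact*. For an exact matrix, every instance of (1.1) is solved and certified in at most $m$ greedy steps. The goal of this paper is to decide whether an exact matrix can also have the restricted isometry property or small coherence.

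We will see that it cannot, unless it is almost square. Let the columns be normalized and take $n=2m$ for illustration. Random matrices have $\delta_s\le\frac12$ for $s$ proportional to $m$. The familiar square root barrier for greedy methods limits an exact matrix to $s=O(\sqrt m)$. We prove that in fact $s=O(\log^2m)$. Similarly, the coherence of an exact matrix is at least $c/\log m$, while the Welch bound is of order $1/\sqrt m$. Neither result assumes anything about the singular values of $A$. For tight frames satisfying a mild nondegeneracy condition, the logarithms disappear.

The obstruction is not special to GISS. If $n=2m$, the columns are normalized and $\delta_s\le\frac12$ for some $s\ge C\log^4m$, we find an $O(\sqrt m)$-sparse vector that (1.1) recovers, although all columns of maximal correlation with its data lie outside its support. The difficulty is that the hypothesis guarantees ℓ¹ recovery only up to polylogarithmic sparsity. The larger recoverable supports have to be produced in the course of the proof.

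Section 2 recalls the method and related work. In Section 3 we characterize exact matrices and prove the bounds. Section 4 gives examples that show to what extent the bounds are sharp, and Section 5 lists the questions that remain.

## 2. State of the Art

Throughout, $A$ has rank $m<n$ and columns $a_1,\dots,a_n$, and $n\ge3$. We write $G=A^TA$ and $G_I=A_I^TA_I$, and $\Pi_I$ is the orthogonal projection onto the range of $A_I$. The vectors $\pm a_i$ are called atoms. The dual feasible set and the optimal value of (1.1) are

$$P=\{q\mid\|A^Tq\|_\infty\le1\},\qquad\|f\|_A=\max_{q\in P}\langle f,q\rangle .$$

### 2.1. The GISS method

We state the method in terms of $q$, where $p=A^Tq$ is the dual variable of [15].

> **Algorithm 1** (GISS)
>
> **Initialization:** $q(0)=0$, $r=f$
>
> **while** $r\ne0$ **do**
> 1. Move $q(t)$ with velocity $r$ until a further constraint of $P$ becomes active.
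> 2. Set $I=\{i\mid|\langle a_i,q(t)\rangle|=1\}$ and $r=f-\Pi_If$.
>
> **return** $q$ and a solution $u$ of $Au=f$ supported in $I$

The *sign test* is passed if $u_i\langle a_i,q\rangle\ge0$ for all $i$. If $u$ is not unique, it suffices that one choice passes. By complementary slackness, the test is passed precisely when the final $q$ maximizes $\langle f,\cdot\rangle$ over $P$.

**Definition 2.1.** The matrix $A$ is *exact* if the sign test is passed for every $f\in\mathbb R^m$.

### 2.2. Conditions under which no index is removed

For linearly independent columns, the positive cone condition of Efron, Hastie, Johnstone and Tibshirani [9] makes least angle regression agree with the lasso. It amounts to diagonal dominance of $G^{-1}$ [8]. The relation of both methods to OMP is discussed in [7].

For redundant matrices the relevant condition is geometric. Given a nonempty face $F$ of $P$, let $w_F$ be the point of its affine hull closest to the origin, and consider

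$$w_F\in F\qquad\text{for every face }F.\tag{2.1}$$

González-Sanz, Nutz and Riveros Valdevenito [12] proved that (2.1) characterizes the polytopes with the origin in their interior on which quadratic regularization paths never leave a face. They also showed that the condition fails for Birkhoff polytopes of order at least five. The same condition appears as (MINSUB) in the theory of nonlinear spectral decompositions [2, 3], where it makes variational regularization equivalent to the inverse scale space flow. Its strict version defines the perfectly centered polytopes [1, 11].

We will show that exactness is again (2.1). Our main contribution is to bound the recovery properties that are compatible with this condition.

### 2.3. Restricted isometry and the square root barrier

For normalized columns, the coherence is $\mu=\max_{i\ne j}|G_{ij}|$ and the restricted isometry constant is $\delta_s=\max_{|S|\le s}\|G_S-\mathrm{Id}\|$. For $s\ge2$ we have $\mu\le\delta_s\le(s-1)\mu$.

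The first greedy selection is correct for all vectors with fewer than $(1+1/\mu)/2$ nonzero entries [19]. Donoho [6] and Rauhut [18] showed that it can fail on random matrices. The usual argument aligns the signs of a sparse vector with one column of $G$. To conclude that a matrix is not exact, one must also know that (1.1) recovers this vector. Taking this from $\delta_s$ requires $s$ to be of order $\sqrt{mn/(n-m)}$ at least. We are not aware of an earlier obstruction for general matrices below this order.

### 2.4. Two probabilistic tools

**Theorem 2.2** (from [20]). *Let $H$ be a symmetric $n\times n$ matrix with zero diagonal, and let $J$ contain each index independently with probability $\rho$. Then, with an absolute constant $C$,*

$$\mathbb E\|H_{JJ}\|\le C\Big(\log n\,\max_{i,j}|H_{ij}|+\sqrt{\rho\log n}\,\max_j\|He_j\|+\rho\|H\|\Big).$$

**Theorem 2.3** (dual Sudakov inequality [16], [14, Section 3.3]). *Let $\|\cdot\|_*$ be a norm on $\mathbb R^m$ and $g$ a standard Gaussian vector. The Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|g\|_*)^2/t^2)$ balls of $\|\cdot\|_*$-radius $t$, where $C$ is absolute.*

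## 3. Analysis of Exact Matrices

### 3.1. The first step decides

The atoms of a face $F$ are the atoms $b$ with $\langle b,\cdot\rangle=1$ on $F$. They generate its normal cone $N_F$. Any point of $F\cap N_F$ equals $w_F$.

Suppose that GISS enters the faces $P=F_0\supset F_1\supset\dots\supset F_K$ at times $0=t_0<\dots<t_K$, with residuals $r_l$, and put $w_l=w_{F_l}$. While $q(t)$ lies in the relative interior of $F_l$, its component parallel to $F_l$ is $tr_l$, because every earlier velocity has the component $r_l$ in these directions. Hence

$$q(t)=w_l+tr_l.\tag{3.1}$$

In particular, $q(t)/t$ is the residual of least angle regression at the level $1/t$. Continuity at $t_l$ gives $r_{l-1}-r_l=(w_l-w_{l-1})/t_l$, and therefore

$$f-r_l=\sum_{j=1}^{l-1}\Big(\frac1{t_j}-\frac1{t_{j+1}}\Big)w_j+\frac1{t_l}w_l.\tag{3.2}$$

**Theorem 3.1.** *The following are equivalent.*

1. *$A$ is exact.*
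2. *The sign test is passed for almost every $f$.*
3. *For every $f\ne0$ there are an index $i$ maximizing $|\langle a_i,f\rangle|$ and a solution $u$ of (1.1) with $u_i\langle a_i,f\rangle>0$.*
4. *Condition (2.1) holds.*

*Proof.* Let $F\neq P$ be a face and $z\in\operatorname{ri}F$. For each face $F^+\supset F$ of dimension $\dim F+1$, let $\xi$ be the unit vector orthogonal to $F$ that points into $F^+$. These vectors and the directions parallel to $F$ generate the tangent cone of $P$ at $z$. Moreover,

$$w_{F^+}=w_F-\langle w_F,\xi\rangle\xi.\tag{3.3}$$

*(4) implies (1) and (3).* Since $w_{F^+}\in F^+$, equation (3.3) gives $\langle w_F,\xi\rangle\le0$ for every $\xi$. Thus $w_F\in N_F$ for every face. Now (3.2) with $l=K$ writes $f$ as a nonnegative combination of atoms that are active at the final point. So the test is passed and this combination solves (1.1). It contains $w_1\ne0$ with positive weight, and the atoms of $F_1$ are those of maximal correlation.

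*(3) implies (4).* For $F\ne P$, let $f$ be the point of smallest norm in the convex hull of the atoms of $F$. Then $f\neq0$, $\|f\|_A=1$, and every point of $F$ is dual optimal. Hence every solution of (1.1) represents $f$ as a convex combination of atoms of $F$. All atoms $b$ of $F$ satisfy $\langle b,f\rangle\ge\|f\|^2$, so equality holds for those with positive weight. By (3), $\|A^Tf\|_\infty=\|f\|^2$. Therefore $f/\|f\|^2\in F\cap N_F$.

As (1) trivially implies (2), it remains to show that *(2) implies (4).* We claim that for every face $F$, every $z\in\operatorname{ri}F$ and every $\epsilon>0$, there is a nonempty open set of data within distance $\epsilon$ of $z$ whose trajectories visit $\operatorname{ri}F$ within distance $\epsilon$ of $z$.

We use induction on the codimension. For $F=P$ the claim follows from $q(1)=f$ for interior points $f$. Otherwise the tangent cone at $z$ contains $-z$, and $\langle w_F,-z\rangle=-\|w_F\|^2<0$. So $\langle w_F,\xi\rangle<0$ for some $F^+$. By (3.3), $w_{F^+}$ lies strictly on the same side of $\operatorname{aff}F$ as $F^+$. By (3.1), trajectories in $\operatorname{ri}F^+$ move radially away from $w_{F^+}$. Those that come close enough to $z$ therefore hit $\operatorname{ri}F$ near $z$. The induction hypothesis at a point of $\operatorname{ri}F^+$ close to $z$ proves the claim.

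Now let $z$ be the point of smallest norm in an arbitrary face $F$, and let $F'\subset F$ be the face with $z\in\operatorname{ri}F'$. Then $\langle z,\cdot\rangle\ge\|z\|^2$ on $F$, with equality on $F'$. A trajectory never leaves a face, so the claim and (2) provide data $f\to z$ for which $\langle f,\cdot\rangle$ attains its maximum over $P$ in $F'$. In the limit, $\max_P\langle z,\cdot\rangle=\|z\|^2$. Hence $z\in F\cap N_F$. □

For an exact matrix, (3.2) also shows that the sign constraints can be met at every step. GISS and aISS then have the same dual trajectory.

### 3.2. The main results

**Theorem 3.2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the following holds for all $A$ with normalized columns and $\delta_s\le\delta$.*

*(a) If $A$ is exact, then*
$$s\le C_\delta\,\frac n{n-m}\,\log^2n.$$

*(b) If $s\ge C_\delta\frac n{n-m}\log^4n$, there is a vector $x\neq0$ with at most $C_\delta\sqrt{mn/(n-m)}$ nonzero entries which is the unique solution of (1.1) for $f=Ax$ and satisfies*
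$$\max_{i\in\operatorname{supp}x}|\langle a_i,f\rangle|<\max_{i\notin\operatorname{supp}x}|\langle a_i,f\rangle|.$$

**Theorem 3.3.** *There is an absolute constant $c>0$ such that every exact matrix with normalized columns satisfies*
$$\mu\ge c\,\min\Big\{\frac{n-m}m,\ \frac1{\log n}\Big\}.$$

The proofs rest on a self-improving estimate. Exactness forces a column to be almost orthogonal to the span of a typical recoverable set, once its few strongly correlated neighbors are left out. This in turn makes slightly denser random sets recoverable. We raise the density continuously until the resulting orthogonality contradicts the rank of $A$.

The rank enters as follows. The orthogonal projection onto the range of $A^T$ has trace $m$, so one of its diagonal entries, say the one with index $j_0$, is at most $m/n$. By the Cauchy–Schwarz inequality, $\langle a_{j_0},q\rangle^2\le\frac mn\|A^Tq\|^2$. That is,

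$$\sum_{i\ne j_0}\langle a_i,q\rangle^2\ge\frac{n-m}m\,\langle a_{j_0},q\rangle^2\qquad\text{for all }q.\tag{3.4}$$

In the rest of Section 3 the columns are normalized, and $c,C$ denote positive constants depending at most on $\delta$.

### 3.3. Recoverable sets

A signed set $(I,\sigma)$ is *recoverable* if $A_I$ is injective and some $q$ satisfies $A_I^Tq=\sigma$ and $|\langle a_l,q\rangle|<1$ for $l\notin I$. Every vector with this signed support is then the unique solution of (1.1) for its data [10]. A small perturbation of $q$ shows that subsets of recoverable sets are recoverable. We write

$$b_i=\sigma_ia_i,\qquad w_I=A_IG_I^{-1}\sigma=\sum_{i\in I}y_ib_i,\qquad\text{so that}\quad\sum_{i\in I}y_i=\sigma^TG_I^{-1}\sigma.$$

**Definition 3.4.** For an integer $k\ge2$ or $k=\infty$, we call $A$ *$k$-exact* if $\|A^TAx\|_\infty$ is attained on the support of $x$ whenever $x\ne0$ has a recoverable signed support of size at most $k$.

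By Theorem 3.1, exact matrices are $\infty$-exact. For Theorem 3.2(b) we have to show that $A$ is not $k$-exact for a suitable $k$.

**Lemma 3.5.** *Let $A$ be $k$-exact and let $(I,\sigma)$ be recoverable with $1\le|I|\le k$.*

*(a) If $v=\sum_{i\in I}\nu_ib_i$ with all $\nu_i>0$, then $\|A^Tv\|_\infty=\max_{i\in I}\langle b_i,v\rangle$.*

*(b) We have $w_I\in P$ and $y\ge0$.*

*Proof.* (a) We use induction on $|I|$, the case $|I|=1$ being clear. If the assertion fails, then by $k$-exactness some $j\in I$ satisfies $-\langle b_j,v\rangle>\max_{i\in I}\langle b_i,v\rangle$. Replacing $v$ by $v-\nu_jb_j$ increases the left side by $\nu_j$ and each $\langle b_i,v\rangle$ by at most $\nu_j$. This contradicts the induction hypothesis.

(b) Let $v\neq0$ be the point of smallest norm in the convex hull of the $b_i$. Then $\langle b_i,v\rangle\ge\|v\|^2$ on $I$, with equality on the support of its coefficients. By (a), $\|A^Tv\|_\infty=\|v\|^2$. So equality holds on all of $I$, and $w_I=v/\|v\|^2$. □

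**Lemma 3.6.** *Let $A$ be $k$-exact with $\delta_s\le\delta$, and let $s'=\min\{k,\lfloor(1-\delta)s/7\rfloor\}\ge1$. Fix an index $j$.*

*(a) For $t\ge2/s'$, fewer than $2/t$ indices $i\ne j$ satisfy $|G_{ij}|>t$.*

*(b) There is a vector $h_j$ with*
$$\|h_j\|_A\le\frac2{1-\delta},\qquad\|A^Th_j-e_j\|_\infty\le\frac5{(1-\delta)s'}.$$

*Proof.* We first recall the standard argument that all signed sets with $|S|\le s'$ are recoverable. Let $Az=0$, and split $S^c$ into blocks of size $\lfloor s/2\rfloor\ge s/3$ in order of decreasing $|z_i|$. The restricted isometry bounds give $\sqrt{1-\delta}\,\|z_S\|\le\sqrt{6/s}\,\|z_{S^c}\|_1$, and hence $\|z_S\|_1\le\sqrt{6/7}\,\|z_{S^c}\|_1$. Linear programming duality provides the required $q$. Thus Lemma 3.5 applies to all these signed sets. Note also that $\sigma^TG_S^{-1}\sigma\ge|S|/2$.

(a) Let $S$ be a nonempty set of at most $s'$ such indices, with $\sigma_i=\operatorname{sign}G_{ij}$. Then
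$$1\ge\langle a_j,w_S\rangle=\sum_{i\in S}y_i|G_{ij}|>t|S|/2.$$
So $|S|<2/t\le s'$, which proves the assertion.

(b) For $|S|\le s'$, the inequality $y\ge0$ holds for all signs. This means that $G_S^{-1}$ is diagonally dominant, so its columns have ℓ¹ norm at most $2/(1-\delta)$.

Put $\tau=5/((1-\delta)s')$ and minimize $\frac12\|Ax\|^2-x_j+\tau\|x\|_1$ over all $s'$-sparse $x$. A minimizer with signed support $(S,\sigma)$ satisfies $G_Sx_S=(e_j)_S-\tau\sigma$. Therefore
$$\|x\|_1+\tau|S|/2\le\sigma^TG_S^{-1}(e_j)_S\le\frac2{1-\delta}.$$
In particular $|S|<s'$, so every single coordinate of $x$ can be varied. Optimality gives $\|Gx-e_j\|_\infty\le\tau$, and we take $h_j=Ax$. □

### 3.4. From small correlations to small projections

If $h$ has correlations at most $\tau$ with a well-conditioned set of columns, the obvious bound for $\|\Pi_Ih\|^2$ is of order $|I|\tau^2$. For exact matrices and suitable recoverable sets we will replace it by a multiple of $\tau$, whatever the size of $I$. For finite $k$ we need a property of random signs.

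**Lemma 3.7.** *There is an absolute constant $C_0$ such that for every set $I$, uniformly random signs $\sigma$ have the following property with probability at least $3/4$. Whenever $t_0\ge0$ and $\langle b_i,v\rangle\ge-t_0$ for all $i\in I$,*

$$\|A_I^Tv\|^2\le C_0\big(\|v\|^2\log^2n+|I|\,t_0^2\big).\tag{3.5}$$

*Proof.* For each $t\in\{1,\frac12,\frac14,\dots\}$, Theorem 2.3 gives a $t/4$-net of the Euclidean unit ball in the norm $\|A^T\cdot\|_\infty$, of size at most $\exp(Ct^{-2}\log n)$. For a net point $v'$, let $S(v')=\{i\in I\mid|\langle a_i,v'\rangle|\ge3t/4\}$. The signs $\sigma$ agree with those of $A^Tv'$ on $S(v')$ with probability $2^{-|S(v')|}$. By a union bound over all net points and scales, with probability at least $3/4$ this agreement occurs only if $|S(v')|\le C't^{-2}\log n$.

Assume this event and let $\|v\|=1$. If $t>2t_0$ and $v'$ approximates $v$ at scale $t$, then on $S(v')$ the numbers $\langle a_i,v\rangle$ have modulus at least $t/2>t_0$ and the signs of $\langle a_i,v'\rangle$. These signs must be $\sigma_i$. Hence at most $C't^{-2}\log n$ indices in $I$ satisfy $|\langle a_i,v\rangle|\ge t$.

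Each of the $O(\log n)$ ranges $[t,2t)$ with $t>\max\{2t_0,n^{-1/2}\}$ thus contributes at most $4C'\log n$ to $\|A_I^Tv\|^2$. The remaining entries contribute at most $16|I|t_0^2+4$. □

The splitting in the next proof is modeled on balayage in potential theory. Its sparse version uses Maurey's sampling argument [17].

**Lemma 3.8.** *Let $A$ be $k$-exact and let $(I,\sigma)$ be recoverable, of any size, with $G_I\succeq\frac12\mathrm{Id}$. Let $\|h\|_A\le1$ and $|\langle a_i,h\rangle|\le\tau$ for $i\in I$.*

*(a) If $k=\infty$ and all $y_i\ge\frac12$, then $\|\Pi_Ih\|^2\le25\tau$.*

*(b) If $k<\infty$ and $\sigma$ has property (3.5), then $\|\Pi_Ih\|^2\le C(\tau\log^2n+|I|/k^2)$.*

*Proof.* For $l\le k$, let $v_l$ minimize $\|h-v\|^2$ over the nonnegative combinations of at most $l$ of the $b_i$, and let $\phi_l$ be the minimum. Write $v_l=\sum_{i\in S}\nu_ib_i$ with $\nu_i>0$. Then $h-v_l$ is orthogonal to $b_i$ for $i\in S$, and Lemma 3.5(b) gives

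$$\sum_{i\in S}\nu_i=\langle w_S,v_l\rangle=\langle w_S,h\rangle\le1,\qquad\|v_l\|^2=\langle v_l,h\rangle\le\tau.\tag{3.6}$$

With $d_i=\langle b_i,v_l-h\rangle$ for $i\in I$, it follows that

$$\|\Pi_Ih\|\le\sqrt\tau+\sqrt2\,\|d\|.\tag{3.7}$$

(a) Take $l=|I|$. Then $v_l$ is the projection of $h$ onto a convex cone, so $d\ge0$. By Lemma 3.5(a) we have $\|A^Tv_l\|_\infty\le\tau$, and hence $d_i\le2\tau$. Furthermore,
$$\tfrac12\sum_id_i\le\sum_iy_id_i=\langle w_I,v_l-h\rangle\le2.$$
Thus $\|d\|^2\le8\tau$, and (3.7) gives the assertion.

(b) By (3.6), $v_k$ is the mean of a random vector with values among $0$ and the $b_i$. Averaging $l$ independent copies shows $\phi_l\le\phi_k+1/l$. In particular $\phi_{\lceil k/2\rceil}-\phi_k\le2/k$, so some $l$ with $\lceil k/2\rceil\le l<k$ satisfies $\phi_l-\phi_{l+1}\le6/k^2$. If $d_i<0$, adding $|d_i|b_i$ to $v_l$ lowers the objective by $d_i^2$. For this $l$ we therefore have $d_i\ge-3/k$ for all $i\in I$.

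The same construction for $-h$ gives $v'$ with $\|v'\|^2\le\tau$ and $d_i'=\langle b_i,v'+h\rangle\ge-3/k$. Put $\bar v=v_l+v'$. Then
$$\langle b_i,\bar v\rangle=d_i+d_i'\ge-6/k,\qquad|d_i|\le|\langle a_i,\bar v\rangle|+3/k,\qquad\|\bar v\|^2\le4\tau.$$
Now (3.5) and (3.7) give the assertion. □

### 3.5. Random supports

For a matrix $B$, a vector $g$ and $\theta>0$ we have the ridge regression identity

$$\min_v\big(\|v\|^2+\theta\|g-B^Tv\|^2\big)=\theta\,g^T(\mathrm{Id}+\theta B^TB)^{-1}g=\max_{x\ne0}\frac{\langle g,x\rangle^2}{\|Bx\|^2+\|x\|^2/\theta}.\tag{3.8}$$

The minimizer satisfies $g-B^Tv=(\mathrm{Id}+\theta B^TB)^{-1}g$. Define
$$T=\theta(G-\mathrm{Id})^2(\mathrm{Id}+\theta G)^{-1},\qquad\Phi(\theta)=\max_jT_{jj},\qquad g_j=Ge_j-e_j.$$
Then $T\succeq0$, the function $\Phi$ is continuous with $\Phi(0)=0$, and

$$T_{jj}=\min_v\big(\|v\|^2+\theta\|g_j-A^Tv\|^2\big).\tag{3.9}$$

The parameter $\theta$ plays the role of the density of a random support. We set $\Lambda=1$ and $1/k=0$ if $k=\infty$, and $\Lambda=\log^2n$ otherwise.

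**Proposition 3.9.** *For every $\delta\in(0,1)$ there are constants $c_1\in(0,\frac1{10}]$ and $C_1\ge1$ such that the following holds with $\eta=c_1/\log n$. Let $A$ be $k$-exact with $\mu\le\delta$, and let each column of $G$ have at most $D$ entries of modulus greater than $\eta$. Suppose that $0<\theta\le D^{-2}$ and $\Phi(\theta)\le\eta$.*

*If $\|h\|_A\le1$ and $|\langle a_i,h\rangle|\le\tau$ for all $i$ in a set $X$, then there is a vector $v$ with*

$$\|v\|^2+\theta\|A_X^T(h-v)\|^2\le C_1\Big(\Lambda\tau+\frac{\theta n}{k^2}\Big).\tag{3.10}$$

*Proof.* Since $\|h\|\le\|h\|_A\le1$, we may assume $\tau\le1$. Put $\kappa=\Lambda\tau+\theta n/k^2$.

Call two distinct indices neighbors if $|G_{ij}|>\eta$, and let $U_i$ be the ball of radius two around $i$ in this graph. Then $|U_i|\le D^2$. Let $J$ contain each index independently with probability $\rho=c_2\theta$, where $c_2\le\frac1{20}$ is a small absolute constant, and let
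$$I=\{i\mid J\cap U_i=\{i\}\}.$$
No two elements of $I$ are neighbors, and every index has at most one neighbor in $I$. The first two steps adapt the analysis of random supports in [5, 20].

*Step 1: conditioning.* Consider
$$\tilde H=G-\mathrm{Id}-T=(1+\theta)(G-\mathrm{Id})(\mathrm{Id}+\theta G)^{-1}.$$
We have $\|\tilde H\|\le2/\theta$ and $\theta\tilde H^2\preceq4T$. Also $|T_{ij}|\le\eta$, because $T\succeq0$. Let $H$ be obtained from $\tilde H$ by setting the diagonal and the entries at neighboring pairs to zero. Then
$$|H_{ij}|\le2\eta,\qquad\|He_j\|^2\le4\eta/\theta,\qquad\|H\|\le2/\theta+2D\le4/\theta.$$
For small $c_1$ and $c_2$, Theorem 2.2 gives $\mathbb E\|H_{JJ}\|\le\frac1{40}$.

For each $l$, the sum $\sum_{i\in J}H_{il}^2$ has independent terms bounded by $4\eta^2$ and mean at most $4\eta$. By Chernoff's inequality it exceeds $24\eta$ with probability at most $2^{-6/\eta}\le n^{-4}$. Together with Markov's inequality, this shows that with probability at least $0.8$,

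$$\|H_{JJ}\|\le\tfrac14,\qquad\max_l\sum_{i\in J}H_{il}^2\le24\eta,\qquad|J|\le\theta n.\tag{3.11}$$

On this event, $G_I=\mathrm{Id}+\tilde H_{II}+T_{II}\succeq(1-\frac14-\eta)\mathrm{Id}\succeq\frac12\mathrm{Id}$.

*Step 2: recoverability.* Assume (3.11). For $S\subset I$ and $l\notin S$, consider
$$\beta=G_S^{-1}A_S^Ta_l=G_S^{-1}(g_l)_S.$$
The minimizer in (3.9) gives
$$g_l=A^Tv+\tilde He_l/(1+\theta),\qquad\|v\|^2\le\eta.$$
If $l$ has no neighbor in $S$, this yields $\|\beta\|\le\sqrt{2\eta}+2\sqrt{24\eta}\le12\sqrt\eta$.

If $l$ has the neighbor $i\in S$, the same bound holds for $\beta-\gamma G_S^{-1}e_i$, where $\gamma=\tilde H_{il}/(1+\theta)$. The decomposition of $g_i$, in which $|\tilde H_{ii}|\le\eta$, also gives
$$\|G_S^{-1}e_i-e_i\|=\|G_S^{-1}(g_i)_S\|\le12\sqrt\eta.$$
We may assume $\eta\le(1-\delta)/2$. In both cases $\beta$ is then the sum of a vector of ℓ¹ norm at most $\delta+\eta\le(1+\delta)/2$ and a vector $\beta'$ with $\|\beta'\|\le24\sqrt\eta$. The first summand vanishes if $l$ has no neighbor in $S$.

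Let $I'=I\cap X$ carry uniformly random signs $\sigma$. We apply the above to $S=I'\setminus\{l\}$ for each $l=1,\dots,n$. If $c_1$ is small enough in terms of $\delta$, Hoeffding's inequality shows that with probability at least $3/4$ all $n$ inequalities $|\langle\beta',\sigma_S\rangle|<(1-\delta)/2$ hold. By Lemma 3.7 we can fix signs for which (3.5) holds as well.

For $l\notin I'$ we obtain $|\langle a_l,w_{I'}\rangle|=|\langle\beta,\sigma\rangle|<1$, so $(I',\sigma)$ is recoverable. For $l\in I'$, block inversion gives
$$y_l=(G_{I'}^{-1})_{ll}\,\big(1-\sigma_l\langle\beta,\sigma_S\rangle\big)\ge\tfrac12.$$
Lemma 3.8 now shows that on the event (3.11),

$$\|\Pi_{I\cap X}h\|^2\le C\kappa.\tag{3.12}$$

*Step 3: from the sample to the whole set.* Let $\pi_i=\mathbb P(i\in I)=\rho(1-\rho)^{|U_i|-1}\ge\rho/2$. The covariance of the indicators of $i\in I$ and $l\in I$ is bounded in modulus by $\rho$ if $l=i$, by $\rho^2$ if $l\in U_i\setminus\{i\}$, and by $\rho^3|U_i\cap U_l|$ otherwise. The absolute row sums of the covariance matrix are therefore at most $\rho+\rho^2D^2+\rho^3D^4\le3\rho$.

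Fix $x$ supported in $X$, and let $\hat x_i=x_i/\pi_i$ for $i\in I$ and $\hat x_i=0$ otherwise. Since $|G_{il}|\le1$, and $|\langle a_i,h\rangle|\le\tau$ on $X$,
$$\mathbb E\|A(\hat x-x)\|^2\le\frac{12\|x\|^2}\rho,\qquad\mathbb E\langle h,A(\hat x-x)\rangle^2\le\frac{12\tau^2\|x\|^2}\rho.$$
With positive probability, (3.11) holds and neither quantity exceeds four times its bound. As $\hat x$ is supported in $I\cap X$, inequality (3.12) gives
$$|\langle h,Ax\rangle|\le\sqrt{C\kappa}\,\Big(\|Ax\|+\frac{7\|x\|}{\sqrt\rho}\Big)+\frac{7\tau\|x\|}{\sqrt\rho}.$$
Since $\tau^2\le\kappa$, we conclude that $\langle h,Ax\rangle^2\le C_1\kappa(\|Ax\|^2+\|x\|^2/\theta)$ for all $x$ supported in $X$. By (3.8) with $B=A_X$ and $g=A_X^Th$, this is (3.10). □

### 3.6. Proofs of the main results

*Proof of Theorem 3.3.* We use Proposition 3.9 with $\delta=\frac12$ and $k=\infty$. We may assume $\mu\le\eta/(4C_1)$, since otherwise there is nothing to prove. Then $D=1$.

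Suppose that $0<\theta\le1$ and $\Phi(\theta)\le\eta$. Apply (3.10) with $h=a_j$, $X=\{j\}^c$ and $\tau=\mu$. The missing coordinate $j$ in (3.9) contributes $\theta\langle a_j,v\rangle^2\le\|v\|^2$. Hence $\Phi(\theta)\le2C_1\mu\le\eta/2$.

Since $\Phi$ is continuous and $\Phi(0)=0$, it follows that $\Phi(1)\le\eta$. So (3.10) holds with $\theta=1$ and $j=j_0$. The vector $q=a_{j_0}-v$ satisfies $\langle a_{j_0},q\rangle\ge\frac12$, and (3.4) gives $\frac{n-m}{4m}\le C_1\mu$. □

*Proof of Theorem 3.2.* We show that if $A$ is $k$-exact, $k\ge C_2$ and $s\ge C_2\Lambda\log n$ for a sufficiently large constant $C_2$, then

$$\frac{n-m}m\le C\Big(\frac{\Lambda\log^2n}s+\frac n{k^2}\Big).\tag{3.13}$$

Part (a) follows with $k=\infty$. For part (b), take for $k$ a large constant multiple of $\sqrt{mn/(n-m)}$, rounded up. Then (3.13) fails if $C_\delta$ is large, so $A$ is not $k$-exact, which is the assertion.

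Let $s'$ and $h_j$ be as in Lemma 3.6. If $s'=k$, then (3.4) with $q=h_{j_0}$ gives $\frac{n-m}{4m}\le Cn/k^2$ at once. This case is the square root barrier.

Otherwise $s'\ge cs$. For a large constant $L\ge8C_1$, which is fixed before $C_2$, put
$$\tau_0=\frac\eta{L\Lambda},\qquad\theta_0=\min\Big\{\frac{\eta^2}9,\ \frac{\eta k^2}{Ln}\Big\},\qquad Y_j=\{i\mid|G_{ij}|>\tau_0\}.$$
The assumption on $s$ ensures $\tau_0\ge2/s'$. By Lemma 3.6(a), we have $|Y_j|\le s$ and may take $D=3/\eta$.

Suppose that $0<\theta\le\theta_0$ and $\Phi(\theta)\le\eta$. Apply Proposition 3.9 with $h=a_j$, $X=Y_j^c$ and $\tau=\tau_0$. The right side of (3.10) is at most $2C_1\eta/L\le\eta/4$. Since $|Y_j|\le s$, we have $\|(g_j)_{Y_j}\|\le1$ and $\|A_{Y_j}^Tv\|^2\le2\|v\|^2$. The coordinates in $Y_j$ therefore contribute at most $\theta(2+4\|v\|^2)\le\eta/4$ to (3.9). Hence $\Phi(\theta)\le\eta/2$, and by continuity $\Phi(\theta_0)\le\eta$.

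Finally, apply the proposition at $\theta_0$ with $h=\frac{1-\delta}2h_{j_0}$ and $X=\{j_0\}^c$. After rescaling we obtain $v$ with
$$\|v\|^2+\theta_0\sum_{i\ne j_0}\langle a_i,h_{j_0}-v\rangle^2\le C\Big(\frac\Lambda s+\frac{\theta_0n}{k^2}\Big),$$
where $C$ does not depend on $L$ or $C_2$. For large $L$ and $C_2$ the right side is at most $\frac1{16}$, and $\langle a_{j_0},h_{j_0}-v\rangle\ge\frac12$. By (3.4),
$$\frac{n-m}{4m}\le C\Big(\frac\Lambda{s\theta_0}+\frac n{k^2}\Big).$$
Since $1/\theta_0\le C\log^2n+Cn(\log n)/k^2$ and $\Lambda\log n\le s$, this proves (3.13). □

The lasso residual at the level $\lambda$ is $\lambda$ times the projection of $f/\lambda$ onto $P$. Combining our results with [12, Theorem 3.2], recalled in Section 2.2, gives the following.

**Conclusion 3.10.** *Let $A$ have normalized columns, $n\ge2m$, and $\delta_s\le\delta$ for some $s>2C_\delta\log^2n$. Then the sign test of GISS fails on a set of data of positive measure. Moreover, for some data an index leaves the set of maximal correlation along the lasso path.*

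### 3.7. Tight frames

For tight frames a single nondegenerate vertex of $P$ can replace the random supports, and the bounds then depend only on the redundancy.

**Theorem 3.11.** *Let $A$ be exact with normalized columns and $AA^T=R\,\mathrm{Id}$, where $R=n/m$. Suppose that $P$ has a vertex with exactly $m$ active indices. Then*
$$\mu\ge\frac{R-1}{4R^2},\qquad(1-\delta_s)\,s\le\frac{32R^4}{R-1}\quad\text{for all }s.$$

*Proof.* The signed active set $(I,\sigma)$ of the vertex is recoverable. Fix $j$ and $t>0$, and let $S=\{i\in I\mid\sigma_iG_{ij}\ge t\}$. Lemma 3.5(b) and $G_S\preceq R\,\mathrm{Id}$ give $1\ge\langle a_j,w_S\rangle\ge t|S|/R$. The same argument applies to $-a_j$. So at most $2R/t$ indices in $I$ satisfy $|G_{ij}|\ge t$, and integration in $t$ gives $\sum_{i\in I}\min\{G_{ij}^2,\tau^2\}\le4R\tau$ for every $\tau>0$. Summing over $j$, we find $i\in I$ with

$$\sum_j\min\{G_{ij}^2,\tau^2\}\le4R^2\tau.\tag{3.14}$$

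Since $\sum_{j\ne i}G_{ij}^2=R-1$, the choice $\tau=\mu$ proves the first bound.

For the second bound we may assume $\tau=4R^2/s\le1$. By (3.14), the set $S=\{j\mid|G_{ij}|\ge\tau\}$, which contains $i$, has at most $s$ elements. The null vector $z=Re_i-Ge_i$ satisfies $\|z\|^2=R(R-1)$ and $\|z_{S^c}\|^2\le16R^4/s$. From $(1-\delta_s)\|z_S\|^2\le\|Az_{S^c}\|^2\le R\|z_{S^c}\|^2$ we obtain $(1-\delta_s)R(R-1)\le2R\cdot16R^4/s$. □

## 4. Examples

We first show that a single linear dependency is no obstacle to exactness.

**Proposition 4.1.** *Let the null space of $A$ be spanned by a vector $z$ without zero entries. Then $MA$ is exact for some invertible matrix $M$.*

*Proof.* After changing the signs of columns we may assume $z>0$. The matrix $\operatorname{diag}(z)^{-1}-\mathbf 1\mathbf 1^T/\|z\|_1$ is positive semidefinite with null space spanned by $z$. It is therefore the Gram matrix of $MA$ for some invertible $M$.

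In the coordinates $p=(MA)^Tq$, the dual polytope is $\{p\in[-1,1]^n\mid\langle z,p\rangle=0\}$, and $\|q\|^2=\sum_iz_ip_i^2$. On the affine hull of a face, this norm is minimized by making all free coordinates equal. Their common value is the $z$-weighted mean of the free coordinates of any point of the face, so it lies in $[-1,1]$. Thus (2.1) holds. □

For $z=\mathbf 1\in\mathbb R^N$, rescaling gives the $N$ unit vectors pointing to the vertices of a regular simplex in $\mathbb R^{N-1}$. They form an exact matrix of coherence $1/(N-1)$.

Condition (2.1) is preserved under products of polytopes, so block diagonal matrices with exact blocks are exact. Given $m<n\le2m$, take $n-m$ simplex blocks, each with at least $\lfloor n/(n-m)\rfloor$ columns. The result is an exact $m\times n$ matrix with normalized columns and
$$\mu\le\frac{2(n-m)}m,\qquad\delta_s\le(s-1)\,\frac{2(n-m)}m.$$

This family and one classical example show how sharp the bounds are.

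- Theorem 3.2(a) is sharp up to a factor $C_\delta\log^2n$ for all $m<n\le2m$. Likewise, the hypothesis of Theorem 3.2(b) cannot be weakened in this range by more than a factor $C_\delta\log^4n$.
- Theorem 3.3 is sharp up to a constant whenever $n-m\le m/\log n$.
- With blocks of equal odd size, the matrix is a tight frame and every vertex of $P$ has exactly $m$ active indices. Both bounds of Theorem 3.11 therefore have the right order as $R\to1$.
- The union of the standard basis and a normalized Hadamard basis has $n=2m$ and $\mu=m^{-1/2}$. For large $m$ it satisfies the hypothesis of Theorem 3.2(b), and by [19] the first selection is correct for all vectors with at most $\sqrt m/2$ nonzero entries. So the order of the sparsity in Theorem 3.2(b) cannot be improved for $n=2m$.

## 5. Conclusions

The sign test of GISS succeeds for all data precisely when the first greedy selection is always consistent with ℓ¹ minimization. Matrices with this property exist, but they offer little compression. For normalized columns and $n\le2m$, direct sums of regular simplices attain the best possible order of restricted isometry up to a factor $C\log^2n$. For $n\ge2m$, that order is at most $C\log^2n$.

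Three questions remain open. We do not know whether the logarithms are necessary for general matrices. We do not know whether restricted isometry can be replaced by the null space property. Finally, GISS may return an ℓ¹ minimizer without passing the test, and our results do not describe the matrices for which it always returns one. It would also be interesting to know whether such matrices admit a description through the $n$-step vectors of linear complementarity theory [13], which are closely related to the condition $y\ge0$ in Lemma 3.5.
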